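# The Price of Parsimony: Query-Limited Submodular Maximization for Block-Based Black-Box Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Searching the vertices of the $\ell_\infty$ ball block by block fools image classifiers with far fewer queries than there are pixels, and the approach is motivated by approximation guarantees for submodular maximization. However, those guarantees need at least one query per pixel. We determine what can be guaranteed on a smaller budget. For a non-negative submodular function on $n$ elements and $4\le q\le n$ queries, the optimal approximation ratio is $\frac14+\Theta(\sqrt{q/n})$. It is attained by one pass over any fixed grid of blocks, with a random sign mask in each block. The matching lower bound holds for adaptive queries with exact answers, and improves the known $\Omega(n/\log n)$ bound for beating $\frac14$ to $\Omega(n)$. We also show that $O(k\log^2 n)$ queries achieve any fixed ratio below $\frac12$ against the best perturbation made of $k$ quadtree blocks of arbitrary sizes. This is optimal up to the logarithmic factors.

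## 1. Introduction

Moon, An and Song (2019) cast the black-box $\ell_\infty$ attack as the maximization of a set function, whose argument is the set of pixels perturbed upward. They treat this function as approximately submodular and extend to it the $\frac13$ guarantee of local search. To save queries, they tie pixels into blocks and split the blocks from coarse to fine.

However, the guarantee and the savings belong to different regimes. The guarantee is for a local optimum over individual pixels. Their untargeted ImageNet attack chooses $256\times256\times3$ signs with 722 queries on average, and usually stops at a coarse level. This suggests a question: *what can be guaranteed when one pays per block and not per pixel?*

Existing theory describes the two ends of the range. A uniformly random set achieves ratio $\frac14$ with no queries (Feige et al., 2011), and double greedy achieves the optimal $\frac12$ with $O(n)$ queries (Buchbinder et al., 2015). Any fixed improvement over $\frac14$ needs $\Omega(n/\log n)$ queries (Li et al., 2022). We know of no earlier determination of the ratio as a function of the budget.

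We first show that four queries per block of size $b$ give ratio $\frac14+\frac{1}{60\sqrt b}$ against the *pixel-level* optimum, for every partition into blocks. We then show that no algorithm with the same budget improves on this advantage by more than a constant factor, even if it may query the interior of the ball. Finally, we consider the premise behind hierarchical splitting, that some good perturbation consists of few blocks. We give an algorithm whose cost is nearly linear in the number of those blocks and polylogarithmic in the resolution.

## 2. Related works

We consider algorithms that receive exact function values and may output any vertex.

**Black-box attacks on vertices.** SignHunter (Al-Dujaili & O'Reilly, 2020) and Square Attack (Andriushchenko et al., 2020) also modify blocks of signs. Their analyses concern the sign of the gradient or convergence for smooth objectives, and do not give an approximation ratio on a sublinear budget.

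**Submodular maximization with few queries.** The bound of Li et al. (2022, Theorem 4.3) is the closest result, and is the one quoted in recent work (Hajiaghayi, 2026; Jiang et al., 2026). Our first algorithm uses the two endpoints of double greedy. Hajiaghayi (2026), studying dynamic algorithms, showed that a function for which the $\frac14$ bound is nearly tight is nearly modular on each side of the optimum, and traded this slack against an algorithmic gain. We follow the same principle, using a Fourier bound whose constants do not depend on the block size.

Our hierarchical algorithm combines the random preprocessing of Chen et al. (2019) with hashing and medians (Charikar et al., 2002; Cormode & Muthukrishnan, 2005). As in bicriteria maximization (Feldman & Kuhnle, 2025), its output may be more complex than its competitor. Some such freedom is necessary, since near-linear query bounds hold under a cardinality constraint (Peng & Rubinstein, 2025).

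**Adaptive linear measurements.** Lower bounds for adaptive sensing, such as that of Arias-Castro et al. (2013), use fresh noise in each measurement. Our measurements are noiseless. We use instead bounds on marginal densities (Rudelson & Vershynin, 2015; Livshyts et al., 2016), volume sampling (Dereziński & Warmuth, 2018), and conditioning on a random half of the coordinates, in the spirit of Steinke and Zakynthinou (2020).

## 3. Methods

### 3.1. Problem formulation

Let $V$ be the set of $n$ pixels, $x$ the image and $f$ the attack objective. Following Moon et al., put
$$F(S)=f\Big(x+\epsilon\sum_{i\in S}e_i-\epsilon\sum_{i\notin S}e_i\Big),\qquad S\subseteq V.$$
Write $F^*=\max_S F(S)$ and $\Delta(B\mid S)=F(S\cup B)-F(S)$. We assume that $F$ is non-negative and submodular, and return to approximate submodularity in Section 4.

**Definition 1.** The optimal ratio $\rho(n,q)$ is the supremum of the numbers $\rho$ for which some randomized adaptive algorithm, making at most $q$ value queries, outputs $\hat S$ with $\mathbb E F(\hat S)\ge\rho F^*$ for every such $F$.

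We use four standard facts about a submodular function $h$ on a set $N$. Here $N(p)$ contains each element independently with probability $p$, and $\mathbb Eh$ means $\mathbb Eh(N(\frac12))$.

- **(F1)** Some affine function $\ell\le h$ agrees with $h$ at $\emptyset$ and $N$ (Edmonds, 1970). Hence $\mathbb Eh(N(p))\ge(1-p)h(\emptyset)+p\,h(N)$.
- **(F2)** The function $p\mapsto\mathbb Eh(N(p))$ is concave.
- **(F3)** For every $A\subseteq N$, we have $\mathbb Eh\ge\frac14[h(\emptyset)+h(A)+h(N\setminus A)+h(N)]$. In particular, $\max h\le4\,\mathbb Eh$ if $h\ge0$ (Feige et al., 2011).
- **(F4)** If $h\ge0$, randomized double greedy obtains expected value at least $\frac12\max h$ with $2|N|+2$ queries (Buchbinder et al., 2015).

### 3.2. Approximate tightness of the random set bound

We identify sets with sign vectors, with $+1$ for membership. The Fourier coefficients of $g$ are $\hat g(I)=\mathbb E[g(z)\prod_{i\in I}z_i]$.

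**Definition 2.** For a submodular $g$ on $N=A\sqcup B$, the *slack* is
$$\Gamma=\mathbb Eg-\tfrac14\,[g(\emptyset)+g(A)+g(B)+g(N)].$$

By (F3), $\Gamma\ge0$. If the slack is large, random choices already do well. If it is small, the next lemma shows that $g$ is nearly quadratic and that its linear part points toward the better of $A$ and $B$.

**Lemma 1.** *In the setting of Definition 2:*

(a) $\sum_{|I|\ge3}\hat g(I)^2\le24\,\Gamma^2$;

(b) $g(A)-g(B)\le2\sum_{i\in A}\hat g(i)-2\sum_{i\in B}\hat g(i)+4\Gamma$.

*Proof.* See supplementary A.1.

### 3.3. Block search with random masks

A search that gives each block a constant sign has no positive guarantee against $F^*$. For example, let $u,v$ lie in the same block and take $F(S)=\mathbf 1[u\in S,\ v\notin S]$. Every union of blocks then has value zero.

Algorithm 1 keeps the blocks but changes the two candidates in each block. They are now a random mask and its negation.

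> **Algorithm 1: Masked Block Greedy**
>
> **Input:** Set function $F$, partition $V_1,\dots,V_m$ of $V$
>
> 1. Set $S\leftarrow\emptyset$ and $U\leftarrow V$.
> 2. For $j=1,\dots,m$:
>    - Set $U\leftarrow U\setminus V_j$. Draw $T\subseteq V_j$ uniformly, and let $T'=V_j\setminus T$.
>    - With probability $\frac1{12}$, perform the following test: if $F(S\cup T')+F(S\cup T'\cup U)>F(S\cup T)+F(S\cup T\cup U)$, replace $T$ by $T'$.
>    - Set $S\leftarrow S\cup T$.
>
> **Output:** $S$

**Theorem 1.** *If every block has at most $b$ elements, Algorithm 1 makes at most $4m$ queries and its output satisfies*
$$\mathbb EF(\hat S)\ge\Big(\frac14+\frac1{60\sqrt b}\Big)F^*.$$

*Proof.* See supplementary A.2.

Intuitively, a random mask captures a $1/\sqrt b$ fraction of the $\ell_1$ norm of the linear part in its block. Testing one pixel per block would capture only a $1/b$ fraction. Running the test with a small probability lets the slack pay for the higher-order terms.

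### 3.4. Optimality under a query budget

An exact answer can carry many bits. This is the obstacle to removing the logarithm from a counting argument. We hide each pixel's correct sign behind a continuous random weight.

Fix $0<\eta\le1$. Independently for each $i\in[n]$, let $\sigma_i=(\sigma_{i1},\sigma_{i2})$ equal $(1,\eta)$ or $(\eta,1)$ with equal probability. Let the $G_{ir}$ be independent standard Gaussians conditioned to lie in $[-1,1]$, independent of $\sigma$. Define $Z\in[0,2]^{2n}$ by
$$Z_{ir}=\sigma_{ir}(1+G_{ir}).$$

**Lemma 2.** *Let $1\le q\le n$. Suppose a deterministic procedure makes $q$ adaptive, exact linear measurements of $Z$, and outputs a vector $\phi\in[0,1]^{2n}$ in the span of its measurement vectors. Then*
$$\mathbb E\,|\langle\phi,Z-\mathbb EZ\rangle|\le12\sqrt{qn}.$$

*Proof.* See supplementary A.3.

The bound does not depend on $\eta$. This lets us take $\eta$ so small that a random set achieves essentially $\frac14$ on the directed cut function
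$$F_Z(S)=\Big(\sum_{i\in S}Z_{i1}\Big)\Big(\sum_{i\notin S}Z_{i2}\Big).$$

**Theorem 2.** *For all $n,q\ge1$, we have $\rho(n,q)\le\frac14+100\sqrt{q/n}$.*

*Proof.* See supplementary A.4.

The proof also applies to the extension $z\mapsto(\sum_iz_iZ_{i1})(\sum_i(1-z_i)Z_{i2})$, with queries anywhere in $\mathbb R^n$ and output anywhere in $[0,1]^n$. Thus gradient estimation cannot beat the bound either.

For the next statement, apply Theorem 1 with $\lfloor q/4\rfloor$ nearly equal blocks, so that $b\le16n/q$.

**Corollary 1.** *For $4\le q\le n$,*
$$\frac14+\frac1{240}\sqrt{\frac qn}\ \le\ \rho(n,q)\ \le\ \frac14+100\sqrt{\frac qn}.$$
*Together with (F4), this shows that ratio $\frac14+\gamma$ takes $\Theta(\gamma^2n)$ queries whenever $100/\sqrt n<\gamma\le\frac14$.*

In particular, double greedy is query-optimal up to a constant factor.

### 3.5. Hierarchical search with hashed marginal gains

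Let $\mathcal P_1,\dots,\mathcal P_L$ be nested partitions of $V$, ending in singletons, and call their members blocks. For a quadtree, $L=O(\log n)$.

**Definition 3.** $F_k^*$ is the maximum of $F$ over unions of at most $k$ blocks, taken from any levels.

Splitting level by level cannot compete with $F^*_k$ cheaply. In the example of Section 3.3, let $u,v$ be siblings in a quadtree. Then $F_1^*=1$, but the search pays for all $n/4$ blocks of the second finest level before it sees a nonzero value. Algorithm 2 finds the important blocks at all levels directly.

> **Algorithm 2: Hashed Hierarchical Search**
>
> **Input:** Set function $F$, hierarchy $\mathcal P_1,\dots,\mathcal P_L$, integer $k$, accuracy $0<\delta\le\frac12$
>
> 1. Set $m=\lceil k/\delta^2\rceil$, and let $r$ be the least odd integer with $r\ge8\ln(nL/\delta)$. Draw $X=V(\delta)$.
> 2. For each level:
>    - Repeat $r$ times: assign the blocks of the level independently and uniformly to $m$ buckets, and query $\Delta(O\mid X)$ for the union $O$ of each bucket.
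>    - Score each block by the median gain of its $r$ buckets. Keep the $m$ highest-scoring blocks, or all blocks if there are fewer.
> 3. Group pixels into *cells* according to which kept blocks contain them.
> 4. Run randomized double greedy on the cells, with objective $J\mapsto F(X\cup\bigcup J)$. Let $S$ be the union of $X$ and the chosen cells.
>
> **Output:** The better of $S$ and a uniformly random subset of $V$

**Theorem 3.** *Algorithm 2 makes $O(k\delta^{-2}L\log(nL/\delta))$ queries, and its output satisfies*
$$\mathbb EF(\hat S)\ge\big(\tfrac12-15\delta\big)F^*_k.$$

*Proof.* See supplementary A.5.

If $F$ depends on only $k$ given pixels, then $F_k^*=F^*$. Theorem 2 therefore applies with $n$ replaced by $k$.

**Corollary 2.** *On a quadtree with $k\le n$, any fixed ratio in $(\frac14,\frac12)$ against $F_k^*$ can be achieved with $O(k\log^2n)$ queries, and requires $\Omega(k)$ queries.*

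By the same embedding, a fixed ratio above $\frac12$ requires exponentially many queries in $k$ (Feige et al., 2011).

## 4. Implementation details

Both algorithms use only differences of function values. An offset that makes $F$ non-negative therefore need not be known.

Moon et al. measure approximate submodularity by the index $\lambda_F(V,2)$. Suppose $\lambda_F(V,2)\ge-\lambda$ for a known $\lambda\ge0$, so that every mixed second difference of $F$ is at most $\lambda$. Then $F(S)+\frac\lambda2|S|(n-|S|)$ is submodular. Running either algorithm on this function preserves its guarantee up to an additive loss of $\lambda n^2/8$.

Our results are worst-case statements with unoptimized constants. We have not evaluated the algorithms on trained networks.

## 5. Conclusion

Motivated by attacks that stop long before they can inspect every pixel, we have determined the best advantage over a random set on a sublinear budget. It is $\Theta(\sqrt{q/n})$, and block search attains it once the blocks carry random masks. When a good perturbation consists of $k$ blocks of a hierarchy, about $k$ queries are necessary and sufficient. The leading constant in Corollary 1 and the logarithmic factors in Corollary 2 remain open.

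## A. Proofs

### A.1. Proof of Lemma 1

**(a)** For a submodular $h$ on $A$, put $\gamma(h)=\mathbb Eh-\frac12[h(\emptyset)+h(A)]$, and take $\ell$ from (F1). The function $h-\ell$ is non-negative and submodular, with mean $\gamma(h)$. By (F3) it is at most $4\gamma(h)$, so its variance is at most $3\gamma(h)^2$. Since $\ell$ is affine,
$$\sum_{|I|\ge2}\hat h(I)^2\le3\gamma(h)^2.\tag{1}$$

For $T\subseteq B$, let $h_T=g(\,\cdot\cup T)$ on $A$. Then $\gamma(h_T)=u(T)-v(T)$, where
$$u(T)=\mathbb Eh_T,\qquad v(T)=\tfrac12[g(T)+g(A\cup T)].$$
Both $u$ and $v$ are submodular on $B$. Let $\ell'\le v$ be given by (F1). Then
$$0\le\gamma(h_T)\le(u-\ell')(T).$$
The function $u-\ell'$ is non-negative and submodular, and its mean is exactly $\Gamma$. By (F3) it is at most $4\Gamma$. Hence $\mathbb E_T\,\gamma(h_T)^2\le4\Gamma^2$ for uniform $T$.

Averaging (1) over $T$ and applying Parseval's identity in $T$ gives
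$$\sum_{|I\cap A|\ge2}\hat g(I)^2\le12\Gamma^2.$$
The same bound holds with $B$ in place of $A$. Every set of size at least three has two elements on one side, which proves (a).

**(b)** Let $\varphi(p,s)=\mathbb Eg(A(p)\cup B(s))$. By (F2) it is concave in each variable. Its partial derivatives at $(\frac12,\frac12)$ are $2\sum_{i\in A}\hat g(i)$ and $2\sum_{i\in B}\hat g(i)$. Therefore
$$2\sum_{i\in A}\hat g(i)\ge2\varphi(1,\tfrac12)-2\mathbb Eg\ge g(A)+g(N)-2\mathbb Eg,$$
$$-2\sum_{i\in B}\hat g(i)\ge2\varphi(\tfrac12,0)-2\mathbb Eg\ge g(\emptyset)+g(A)-2\mathbb Eg.$$
The two right sides sum to $g(A)-g(B)-4\Gamma$. ∎

### A.2. Proof of Theorem 1

Let $A$ be optimal and let $t=\frac1{12}$. For a state $(S,U)$ of the algorithm, put $U_1=U\cap A$ and $U_2=U\setminus A$, and define
$$\Psi=\tfrac14\,[F(S)+F(S\cup U_1)+F(S\cup U_2)+F(S\cup U)],$$
$$\Lambda=F(S\cup U_1)-F(S\cup U_2),\qquad\Phi=F(S)+F(S\cup U).$$

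**One iteration.** Condition on the past, and let $W$ be the current block. Contract the pixels that will remain undecided after this iteration into two elements: $\alpha$ for those in $A$, and $\beta$ for the others. Either may represent an empty set.

This turns $F(S\cup\cdot)$ into a submodular function $g$ on $W\cup\{\alpha,\beta\}$. Let $\Gamma$ be its slack for the sides $(W\cap A)\cup\{\alpha\}$ and $(W\setminus A)\cup\{\beta\}$. For $z\in\{\pm1\}^W$, expand
$$g(z,z_\alpha,z_\beta)=g_0(z)+z_\alpha g_1(z)+z_\beta g_2(z)+z_\alpha z_\beta\,g_3(z).$$
Let $\Psi,\Lambda,\Phi$ denote the potentials before the iteration. If the mask $z$ is chosen, they become
$$\Psi'=g_0(z),\qquad\Lambda'=2(g_1-g_2)(z),\qquad\Phi'=2(g_0+g_3)(z).$$

Write $h^o(z)=\frac12[h(z)-h(-z)]$ and $d=g_0^o+g_3^o$. The chosen mask has density $1+t\operatorname{sgn}d$ with respect to the uniform law, where $\operatorname{sgn}0=0$. If $\mathbb E^*$ denotes expectation over the chosen mask and $\mathbb E$ the uniform expectation, then
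$$\mathbb E^*h=\mathbb Eh+t\,\mathbb E[h^o\operatorname{sgn}d].\tag{2}$$

**The increase in $\Psi$.** Let $\theta=(\hat g(i))_{i\in W}$ and $\ell(z)=\langle\theta,z\rangle$. Pointwise,
$$g_0^o\operatorname{sgn}d\ \ge\ |d|-|g_3^o|\ \ge\ |\ell|-|g_0^o-\ell|-2|g_3^o|.$$
The Fourier coefficients of $g_0^o-\ell$ and $g_3^o$ are distinct coefficients of $g$ of degree at least three. By Lemma 1(a) and Cauchy–Schwarz,
$$\mathbb E|g_0^o-\ell|+2\,\mathbb E|g_3^o|\le\sqrt{5\cdot24}\;\Gamma\le11\Gamma.$$
Khinchin's inequality with Szarek's constant gives $\mathbb E|\ell|\ge\|\theta\|_2/\sqrt2\ge\|\theta\|_1/\sqrt{2b}$. Since $\mathbb E\Psi'-\Psi=\Gamma$, equation (2) yields
$$\mathbb E^*\Psi'-\Psi\ \ge\ \frac1{12}\Big(\Gamma+\frac{\|\theta\|_1}{\sqrt{2b}}\Big).\tag{3}$$

**The decrease in $\Lambda$.** We have $\mathbb E\Lambda'=2\hat g(\alpha)-2\hat g(\beta)$. Lemma 1(b) therefore gives
$$\Lambda-\mathbb E\Lambda'\le2\|\theta\|_1+4\Gamma.$$
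By submodularity, $g_1$ and $g_2$ are non-increasing in $z$. Hence, pointwise,
$$|(\Lambda')^o|\le\omega:=(g_1+g_2)(-\mathbf1)-(g_1+g_2)(\mathbf1).$$
Next, (2) gives $\mathbb E^*\Phi'\ge\mathbb E\Phi'$, and $\Phi'$ is submodular in $z$. Before the iteration, $\Phi=g(-\mathbf1,-1,-1)+g(\mathbf1,1,1)$. Using (F1) and expanding,
$$\mathbb E^*\Phi'-\Phi\ \ge\ \tfrac12[\Phi'(-\mathbf1)+\Phi'(\mathbf1)]-\Phi\ =\ \omega.$$
Combining these bounds with (2) and (3),
$$\Lambda-\mathbb E^*\Lambda'\le2\|\theta\|_1+4\Gamma+t\omega\le48\sqrt b\,(\mathbb E^*\Psi'-\Psi)+\tfrac1{12}(\mathbb E^*\Phi'-\Phi).$$

**Telescoping.** At the end, $\Lambda=0$, $\Psi=F(\hat S)$ and $\Phi=2F(\hat S)$. Put $v=\mathbb EF(\hat S)$. Summing over the iterations and using $F(\emptyset),F(V)\ge0$ gives
$$F^*-F(V\setminus A)\le48\sqrt b\,\Big(v-\frac{F^*+F(V\setminus A)}4\Big)+\frac v6.$$
Since $12\sqrt b\ge1$ and $F(V\setminus A)\ge0$, the terms in $F(V\setminus A)$ may be dropped. Since $v\le F^*$, it follows that $\frac56F^*\le48\sqrt b\,(v-F^*/4)$. Finally, $\frac5{288}>\frac1{60}$. ∎

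### A.3. Proof of Lemma 2

We use the following theorem of Livshyts et al. (2016), which sharpens Rudelson and Vershynin (2015).

> If a random vector has independent coordinates with densities at most $K$, then its orthogonal projection onto any $q$-dimensional subspace has density at most $(\sqrt2K)^q$.

The plan is to compare the law of the answers with a reference law that depends on only a random half of the coordinates of $\sigma$.

**The density of the answers.** By Gram–Schmidt, and by replacing redundant measurements, we may assume that the $q$ measurement vectors are orthonormal. Let $y\in\mathbb R^q$ be the answers. Let $M=M(y)$ be the matrix of measurement vectors, whose $j$th row depends only on $y_1,\dots,y_{j-1}$.

The vectors producing given first $j$ answers form an affine subspace, which the next measurement slices into parallel hyperplanes. By Fubini's theorem, applied $q$ times, if the measured vector has density $\pi$, then the answers have density
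$$y\longmapsto\int_{\{z:\,M(y)z=y\}}\pi.$$
This is the density one would compute at $y$ by treating $M(y)$ as a fixed matrix.

Let $\mathcal N(y;\mu,C)$ denote the Gaussian density, set to zero when $C$ is singular. For every $\mu\in\mathbb R^{2n}$ and positive semidefinite $C$, we obtain
$$\int\mathcal N\big(y;\,M(y)\mu,\ M(y)CM(y)^{\top}\big)\,dy\le1.\tag{4}$$
For definite $C$ this is an equality, by the preceding formula. The general case follows from Fatou's lemma.

Fix $\sigma$ and $y$. Let $D=\operatorname{diag}(\sigma)$, and let $c_1,\dots,c_{2n}$ be the columns of $MD$. Define
$$\Sigma=\sum_jc_jc_j^\top,\qquad w=y-M\sigma,\qquad Q=w^\top\Sigma^{-1}w.$$
The matrix $O=\Sigma^{-1/2}MD$ has orthonormal rows. The density of $OG$ has the form $e^{-|u|^2/2}\kappa(u)$, where $\kappa$ is even and, by Prékopa's theorem, log-concave. Thus $\kappa$ is maximized at zero, where it is continuous.

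Each coordinate of $G$ has density at most $0.585$, so the cited theorem gives $\kappa(0)\le1$. The conditional density of the answers given $\sigma$ therefore satisfies
$$p_\sigma(y)\le(\det\Sigma)^{-1/2}e^{-Q/2}.\tag{5}$$

**The reference law.** For $H\subseteq[2n]$, put
$$\Sigma_H=\sum_{j\in H}c_jc_j^\top,\qquad r_{\sigma,H}(y)=\mathcal N\Big(y;\ 2\sum_{j\in H}c_j,\ 4\Sigma_H\Big).$$
By (4), $r_{\sigma,H}$ integrates to at most one. It depends on $\sigma$ only through the coordinates in $H$.

Still fixing $\sigma$ and $y$, draw a $q$-set $T\subseteq[2n]$ with probability $\det(c_T)^2/\det\Sigma$. Let $H$ be the union of $T$ and an independent uniform subset of $[2n]$. By Cauchy–Binet, the law $\nu$ of $H$ has density
$$2^q\,\frac{\det\Sigma_H}{\det\Sigma}\le2^q$$
with respect to the uniform law.

Write $v_H=y-2\sum_{j\in H}c_j=w+\sum_j\varepsilon_jc_j$, where $\varepsilon_j=-1$ on $H$ and $\varepsilon_j=1$ elsewhere. We claim that
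$$\mathbb E_\nu\big[v_H^\top\Sigma_H^{-1}v_H\big]\le2(Q+q).\tag{6}$$
Indeed, for nonsingular $\Sigma_H$, Cauchy–Binet gives
$$\det\Sigma_H\cdot v_H^\top\Sigma_H^{-1}v_H=\sum_{J\subseteq H,\ |J|=q-1}\det(c_J,v_H)^2.$$
The determinant $\det(c_J,v_H)$ does not involve the signs $\varepsilon_j$ with $j\in J$. Under uniform $H$, it is therefore independent of the event $J\subseteq H$. So the uniform expectation of the right side is
$$2^{1-q}\sum_{|J|=q-1}\Big[\det(c_J,w)^2+\sum_{j\notin J}\det(c_J,c_j)^2\Big]=2^{1-q}(Q+q)\det\Sigma.$$
Multiplying by $2^q/\det\Sigma$ proves (6).

**The comparison.** For $i\in[n]$, let $\xi_i=\langle\phi_i(y),\sigma_i-\mathbb E\sigma_i\rangle$, so that $|\xi_i|\le\frac12$. Let $X_H$ be the sum of the $\xi_i$ over those $i$ with neither coordinate in $H$. Put $X=\mathbb E_\nu X_H$, which is a function of $(\sigma,y)$.

For real $s$, the density bound on $\nu$, the inequality $\det\Sigma_H\le\det\Sigma$, Jensen's inequality and (6) give
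$$\mathbb E_{H\text{ uniform}}\big[r_{\sigma,H}(y)e^{sX_H}\big]\ \ge\ 2^{-q}(8\pi)^{-q/2}(\det\Sigma)^{-1/2}e^{-(Q+q)/4+sX}.$$
By (5), the right side is at least $e^{-3q}p_\sigma(y)e^{Q/4+sX}$.

Now average over $\sigma$ and integrate over $y$. On the left, fix $H$, $y$ and the pairs $\sigma_i$ that meet $H$. Then $r_{\sigma,H}(y)$ is fixed, and $X_H$ is a sum of independent symmetric variables bounded by $\frac12$. Its moment generating function is at most $e^{s^2n/8}$. Hence, under the true joint law of $\sigma$ and $y$,
$$\mathbb E\,e^{Q/4+sX}\le e^{3q+s^2n/8}.$$
Taking $s=0$ and applying Jensen's inequality gives $\mathbb EQ\le12q$. For $s>0$, adding the bounds for $\pm s$ gives $\mathbb E|X|\le4q/s+sn/8$. Optimizing over $s$ yields $\mathbb E|X|\le\sqrt{2qn}$.

**Conclusion.** Under $\nu$, a pair that avoids $T$ also avoids $H$ with probability $\frac14$, and at most $q$ pairs meet $T$. Thus $|\sum_i\xi_i-4X|\le q/2$, and
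$$\mathbb E|\langle\phi,\sigma-\mathbb E\sigma\rangle|\le4\sqrt{2qn}+q/2.$$
By assumption, $\phi=M^\top a$ for some $a$. Therefore
$$|\langle\phi,Z-\sigma\rangle|=|a^\top w|\le|D\phi|\sqrt Q\le\sqrt{2nQ},$$
whose expectation is at most $\sqrt{24qn}$. Since $\mathbb EZ=\mathbb E\sigma$ and $q\le n$, the two contributions total at most $12\sqrt{qn}$. ∎

### A.4. Proof of Theorem 2

We may assume $3q\le n$, since otherwise the bound exceeds one. Take $\eta=1/n$.

The function $F_Z$ is the cut function of the digraph with weight $Z_{i1}Z_{j2}\ge0$ on each arc $(i,j)$, so it is non-negative and submodular. Evaluating it at $A=\{i:\sigma_{i1}=1\}$ gives
$$\mathbb EF_Z^*\ge\mathbb E\big[|A|(n-|A|)\big]=\frac{n(n-1)}4.$$

Fix the random seed of an algorithm with ratio $\rho$. Each query can be answered from two linear measurements of $Z$. For the output $\hat S$, set $\phi_i=(1,0)$ if $i\in\hat S$ and $\phi_i=(0,1)$ otherwise, and make one more measurement along $\phi$. Lemma 2, applied with $2q+1\le3q$ measurements, shows that $Y=\langle\phi,Z-\mathbb EZ\rangle$ satisfies $\mathbb E|Y|\le21\sqrt{qn}$.

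We have $\langle\phi,Z\rangle=\frac{n+1}2+Y\in[0,2n]$. By the arithmetic–geometric mean inequality,
$$F_Z(\hat S)\le\frac14\Big(\frac{n+1}2+Y\Big)^2\le\frac{(n+1)^2}{16}+\frac{3n}4|Y|.$$
Averaging over $Z$ and the seed, and using $n\ge3$,
$$\rho\le\frac{(n+1)^2}{4n(n-1)}+\frac{63\sqrt{qn}}{n-1}\le\frac14+100\sqrt{\frac qn}.\qquad∎$$

### A.5. Proof of Theorem 3

The kept blocks form a laminar family of at most $mL$ sets. A pixel's cell is determined by the smallest kept block containing it, if any. There are thus at most $mL+1$ cells, and the algorithm makes $O(mrL)$ queries.

If $F^*\ge2F_k^*$, the uniformly random set suffices by (F3). Assume from now on that $F^*<2F_k^*$.

**The total marginal gain is bounded.** Let $\mu=\sum_i\Delta(i\mid X)_+$, where $a_+=\max(a,0)$. Let $P$ be the set of $i\in X$ with $\Delta(i\mid X\setminus i)>0$. Submodularity gives
$$\sum_{i\in X}\Delta(i\mid X\setminus i)_+\le F(X)-F(X\setminus P)\le F^*.$$
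The event $i\in X$ has probability $\delta$ and is independent of $X\setminus i$. Also, $\Delta(i\mid X)_+\le\Delta(i\mid X\setminus i)_+$. Hence $\mathbb E\mu\le F^*/\delta$.

For every $Y\supseteq X$ and pairwise disjoint sets $O_1,\dots,O_m$, we have
$$\sum_j|\Delta(O_j\mid Y)|\le\mu+F^*.\tag{7}$$
The positive terms sum to at most $\mu$ by diminishing returns. The negative terms sum to at least the marginal gain of their union, which is at least $-F^*$.

**The scores are accurate.** Condition on $X$ and fix a block $B$. In one repetition, let $O_1,\dots,O_m$ be the buckets formed by the other blocks of its level. The block $B$ joins a uniform bucket $j$, and the observed gain is
$$\Delta(B\mid X)+\Delta(O_j\mid X\cup B).$$
By (7) and Markov's inequality, the error exceeds $\tau=4(\mu+F^*)/m$ with probability at most $\frac14$. By Hoeffding's inequality, the median has error above $\tau$ with probability at most $e^{-r/8}$. There are at most $nL$ blocks, so with probability at least $1-\delta$ every score is within $\tau$ of the true gain.

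On this event, consider a discarded block $B$. The $m$ kept blocks of its level are disjoint, so one of them has gain at most $\mu/m$. That block scored at least as high as $B$, and therefore
$$\Delta(B\mid X)\le\frac\mu m+2\tau\le\frac{9(\mu+F^*)}m.$$

**The cells contain a good solution.** Let $A$ attain $F_k^*$, and write it as a disjoint union of at most $k$ blocks. Let $A'$ be the union of those that are kept. Then $A'$ is a union of cells. When all scores are accurate, submodularity gives
$$F(X\cup A)-F(X\cup A')\le9\delta^2(\mu+F^*).$$
Otherwise, the difference is at most $F^*$. By (F1), $\mathbb EF(X\cup A)\ge(1-\delta)F_k^*$. Using $\delta\le\frac12$ and $F^*<2F_k^*$, we obtain
$$\mathbb EF(X\cup A')\ge(1-\delta)F_k^*-9\delta(1+\delta)F^*-\delta F^*\ge(1-30\delta)F_k^*.$$
The objective on the cells is non-negative and submodular. By (F4), double greedy obtains at least half of this value in expectation. ∎
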